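\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\LR}{\mathrm{LeakyReLU}}
\newcommand{\ELU}{\mathrm{ELU}}
\newcommand{\SELU}{\mathrm{SELU}}

\title{Minimum Width of Deep Narrow Networks:\\ A Short Proof by Shears}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about fully connected networks is how narrow they can be while still approximating every continuous map $\R^m\to\R^n$ uniformly on compact sets. For LeakyReLU, ELU and SELU, Yang, Zhou and Zhou showed that $w_{min}\le\max(2m+1,n)$, with equality when $n=2m$. Existing proofs of the upper bound go through the approximation of general diffeomorphisms. We give a short, self-contained proof that omits this step. A generic polynomial map into $\R^w$, $w\ge 2m+1$, coincides on a ball with an affine map followed by finitely many shears, and networks of width $w$ approximate shears for an elementary reason. The same argument applies to every activation function that is $C^2$ and not affine on some interval, such as CELU, Softplus and $\tanh$. We also recover the bounds $m+1\le w_{min}\le m+n$ for the variants of ReLU.
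\end{abstract}

\section{Introduction}
Depth and width limit a neural network in different ways. Further layers allow further operations on the data, but all of them take place in a space whose dimension is at most the width. Deep narrow networks are the setting in which this second limitation is studied by itself.

A class of networks has the Universal Approximation Property (UAP) if it approximates every continuous map $\R^m\to\R^n$ uniformly on compact sets. The least width at which this happens for an activation function $\sigma$ is denoted by $w_{min}(m,n,\sigma)$. Our subject is the main result of \citet[Theorems 17 and 18]{Yang}: for $\LR_\beta$ with a fixed $\beta\ne1$, and for the families LeakyReLU, ELU and SELU,
\begin{equation}\label{eq:main}
w_{min}(m,n,\sigma)\le\max(2m+1,n),\qquad w_{min}(m,2m,\sigma)=2m+1 .
\end{equation}

\subsection{Why a Simpler Proof is Possible}
The known proofs of the upper bound have three steps. They replace the target by an embedding in $\R^w$, extend the embedding to a diffeomorphism of $\R^w$, and show that networks of width $w$ approximate such diffeomorphisms. Most of the difficulty lies in the third step. That step controls the network on a $w$-dimensional region, although the data occupy only an $m$-dimensional set.

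To move this thin set, shears are enough. A shear translates each line parallel to a given direction along itself. Consider a generic arc in $\R^3$ seen from above. Away from the crossings, a vertical shear can change its height freely. Near a crossing, we look from another direction. In this way every small deformation of the arc is a finite composition of shears, and finitely many small deformations make the arc straight. The proof below carries out this argument in all dimensions.

\subsection{Our Contributions}
Table~\ref{tab} compares the proofs. By the variants of ReLU we mean LeakyReLU, ELU, SELU, CELU and Softplus.
\begin{itemize}
\item We prove \eqref{eq:main} in full (Theorems~\ref{thm:upper} and~\ref{thm:equal}) without quoting any result about neural networks, diffeomorphism groups or differential equations. The key step is an exact factorization into shears (Theorem~\ref{thm:factor}), so no error has to be tracked along a flow.
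\item We extend the upper bound to every activation function that is $C^2$ and not affine on some interval (Theorem~\ref{thm:smooth}). This includes the single function $\ELU_1$, whereas the ELU networks in \eqref{eq:main} may change their parameter from layer to layer.
\item We recover the other width bounds of \citet[Theorems 13 and 21]{Yang} as Theorems~\ref{thm:lower} and~\ref{thm:sum}.
\end{itemize}

\begin{table}[htbp]
\centering\small
\caption{Proofs of $w_{min}\le\max(2m+1,n)$. Each begins by perturbing the target to an embedding.}\label{tab}
\begin{tabular}{|p{2.9cm}|p{3.7cm}|p{8cm}|}
\hline
Reference & Activation function & Remaining steps\\
\hline\hline
\citet{Li} & $\LR_\beta$ & Extend to a diffeomorphism; approximate it by a flow, then by a neural ODE; discretize by splitting; realize each step.\\
\hline
\citet{Hwang} & LeakyReLU & Apply the theorems of \citet{Palais} and \citet{Teshima}; realize coupling flows, then all single-coordinate transformations.\\
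\hline
\citet{Yang} & $\LR_\beta$, ELU, SELU & All of the previous row; two recursive constructions that simulate LeakyReLU.\\
\hline
This paper & The above, and those of Theorem~\ref{thm:smooth} & Factor into shears; realize shears.\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}
\citet{Hanin} obtained $m+1\le w_{min}\le m+n$ for ReLU. For general activation functions, \citet{Kidger} obtained the upper bounds $m+n+1$ (nonpolynomial) and $m+n+2$ (nonaffine polynomial). The lower bounds in Theorem~\ref{thm:lower} are due to \citet{Johnson}, \citet{Cai} and \citet{Kim}. \citet{Chu} recently improved them in certain dimensions.

The closest works are \citet{Hwang} and \citet{Li}, from which we keep the idea of passing to an embedding. Hwang's proof relies on \citet{Teshima}, and through it on the simplicity of diffeomorphism groups. It spends additional neurons on general activation functions. The proof of Li et al.\ relies on the discretization of flows in \citet{Duan}. \citet{HwangC1} approximates diffeomorphisms by control theory, and \citet{Zhou} obtain the corresponding bound for residual networks.

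Several devices below are borrowed. Lemma~\ref{lem:generic} is the dimension count of \citet{Whitney}. Lemma~\ref{lem:one} is the trick of \citet{Klee}. Shears along globally injective projections are used by \citet{Kaliman} and \citet{Srinivas} for algebraic embeddings in dimension at least $2m+2$, and a related construction appears in \citet{Puthawala}. In dimension $2m+1$ such projections need not exist. Our step is to localize the trick (Lemma~\ref{lem:local}), in the manner of fragmentation arguments for diffeomorphisms. The path in Theorem~\ref{thm:factor} is the standard one from the disk theorem \citep{Palais}.

On the network side, Lemma~\ref{lem:shear} for the LeakyReLU family is a special case of Hwang's lemma on coupling flows. Extracting the identity and the square from a Taylor expansion follows \citet{Kidger}. The conjugation in Appendix~\ref{app:smooth} is modeled on Derksen's theorem on tame automorphisms \citep[Chapter 5]{Essen}.

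\subsection{Notations}
\begin{itemize}
\item \textbf{Limits}: Limits and closures of maps refer to uniform convergence on compact sets. For continuous maps, $F_i\to F$ and $H_i\to H$ imply $H_i\circ F_i\to H\circ F$.
\item \textbf{Norms}: $|\cdot|$ is the Euclidean norm. For a map $h$ on a closed ball, $\Lip(h)$ is its Lipschitz constant and $\|h\|=\sup|h|+\Lip(h)$.
\item \textbf{Projection}: For $a\in\R^w\setminus\{0\}$, $\pi_a$ is the orthogonal projection onto $a^\perp$.
\item \textbf{Positive Part}: $s_+=\max(s,0)$.
\end{itemize}

\section{Preliminary}
This section gives the definitions and lists the textbook facts that we use.

\subsection{Preliminary of Deep Neural Networks}
\begin{definition}[Networks and Minimum Width]
An activation function is a continuous function $\R\to\R$ with a nonzero derivative at some point. It acts on vectors coordinatewise. Given a family $\sigma$ of activation functions, possibly with one member, $N^\sigma_{m,n,k}$ consists of the maps
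\[
T_L\circ\sigma_L\circ T_{L-1}\circ\cdots\circ\sigma_1\circ T_0:\R^m\to\R^n\qquad(L\ge1,\ \sigma_i\in\sigma),
\]
where the $T_i$ are affine and all intermediate dimensions are at most $k$. We write $\overline N^\sigma_{m,n,k}$ for its closure, and $w_{min}(m,n,\sigma)$ for the least $k$ with $\overline N^\sigma_{m,n,k}=C(\R^m,\R^n)$.
\end{definition}
The formulae for the variants of ReLU are in Appendix~\ref{app:formulae}. An upper bound for one member of a family is also an upper bound for the family. Since adjacent affine maps merge, composing a network of width at most $k$ with another one, or with an affine map, gives a network of width at most $k$. The same then holds for limits of such networks.

\subsection{Classical Facts}
\begin{itemize}
\item \textbf{Stone--Weierstrass}: A subalgebra of $C(\R^d,\R)$ that contains the constants and separates points is dense. We apply this to the polynomials and to the span of the functions $\exp(b\cdot y)$, $b\in\R^d$.
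\item \textbf{Tietze}: A continuous real function on a closed subset of $\R^d$ extends continuously to $\R^d$.
\item \textbf{Dimension Count}: For $d<w$, the image of a polynomial map $\R^d\to\R^w$ has measure zero, so its complement is dense. (Cut a unit cube into $N^d$ equal cubes. Their images have total volume $O(N^{d-w})$.)
\item \textbf{Brouwer}: A continuous map from a closed cube to itself has a fixed point. This is needed only for the lower bound.
\end{itemize}

\section{Minimum Width for Universal Approximation}
Subsection~\ref{sec:lower} proves the lower bounds. Subsection~\ref{sec:geo} contains the geometry, which does not involve networks. Subsection~\ref{sec:upper} completes the proof of \eqref{eq:main}. Subsection~\ref{sec:more} gives consequences that are not needed for \eqref{eq:main}.

\subsection{Minimum Width for Monotone Activation Functions}\label{sec:lower}
Continuous injections $\R\to\R$ and their uniform limits are monotone, so the next theorem applies to them. Only Case~1 is used in \eqref{eq:main}. It shortens the self-intersection argument of \citet{Kim} and appends coordinates as \citet{Yang} do. Case~2 follows \citet{Li}.

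\begin{theorem}[Lower Width Bounds]\label{thm:lower}
If every member of $\sigma$ is monotone, then
\[
w_{min}(m,n,\sigma)\ge\max\bigl(m+1,\ n+\mathbf 1_{m<n\le2m}\bigr).
\]
\end{theorem}
\begin{proof}
Given a network in $N^\sigma_{m,n,k}$, pad its hidden layers to size $k$, perturb its matrices to have full rank, and replace each $\sigma_i(s)$ by $\sigma_i(s)\pm\delta s$, with the sign that makes it a homeomorphism of $\R$. This shows that the network is a limit of maps
\begin{equation}\label{eq:homeo}
T'\circ H\circ T,\qquad T,T'\text{ affine of full rank},\quad H\text{ a homeomorphism of }\R^k .
\end{equation}
We show that the UAP fails in three cases.

Case 1: $k=n$ and $m<n\le2m$. The maps \eqref{eq:homeo} are injective. Let $Q=[-1,1]^m$ and $q=(3,0,\dots,0)$. The cubes $Q$ and $Q+q$ are disjoint, so there is a continuous $f:\R^m\to\R^{2m}$ with
\[
f(x)=(x,0),\qquad f(y+q)=(0,-y)\qquad(x,y\in Q).
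\]
Suppose that a continuous map $\Phi$ is within $1/2$ of $(f_1,\dots,f_n)$ on both cubes, and put $F=(\Phi,f_{n+1},\dots,f_{2m})$. Since $f(x)-f(y+q)=(x,y)$, the map
\[
(x,y)\mapsto(x,y)-F(x)+F(y+q)
\]
has norm at most $1$ on $Q\times Q$, and so sends this cube into itself. At a fixed point we have $\Phi(x)=\Phi(y+q)$. Hence $\Phi$ is not injective.

Case 2: $k=m$. By passing to the first output coordinate we may take $n=1$. The maps \eqref{eq:homeo} are then open, so they have no local minimum. But a continuous function within $1/3$ of $|x|^2$ on the closed unit ball has one.

Case 3: $k<n$. The image of a network lies in an affine hyperplane. Affine independence survives small perturbations, so a map with $n+1$ affinely independent values cannot be approximated.
\end{proof}

\subsection{Factorization of Embeddings into Shears}\label{sec:geo}
For a polynomial map $g:\R^m\to\R^w$, the difference quotient
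\[
D_g(x,r,v)=\frac{g(x+rv)-g(x)}{r}\qquad(x,v\in\R^m,\ r\in\R)
\]
is a polynomial in $(x,r,v)$, with $D_g(x,0,v)=g'(x)v$. For $c\in\R$ it satisfies
\begin{equation}\label{eq:hom}
D_g(x,r,cv)=c\,D_g(x,cr,v).
\end{equation}
We call $g$ \emph{regular} if $D_g(x,r,v)\ne0$ whenever $v\ne0$. This says that $g$ is an injective immersion.

\begin{lemma}[General Position]\label{lem:generic}
Let $w\ge2m+1$ and let $p:\R^m\to\R^w$ be a polynomial map. Then $g(x)=p(x)+Ax$ is regular for some arbitrarily small matrices $A$.
\end{lemma}
\begin{proof}
By \eqref{eq:hom}, it is enough to consider $v=(v_1,\dots,v_{i-1},1,0,\dots,0)$ with $1\le i\le m$. In terms of the columns $A_j$ of $A$,
\[
D_g(x,r,v)=A_i+\Bigl[D_p(x,r,v)+\sum_{j<i}v_jA_j\Bigr].
\]
Choose the columns in order. Once $A_1,\dots,A_{i-1}$ are fixed, the bracket is a polynomial map of the $m+i<w$ real variables $x,r,v_1,\dots,v_{i-1}$. By the dimension count, we can take $-A_i$ outside its image and as small as we like.
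\end{proof}

For the rest of this subsection, $B\subset\R^m$ is a closed ball centered at $0$.

\begin{definition}[Shear]
A shear of $\R^w$ is a map $y\mapsto y+\psi(\pi_ay)\,a$, where $a\ne0$ and $\psi:a^\perp\to\R$ is continuous. For $u,u':B\to\R^w$, we write $u\simeq u'$ if $u'=S_N\circ\cdots\circ S_1\circ u$ for some shears $S_j$.
\end{definition}
Replacing $\psi$ by $-\psi$ inverts a shear, so $\simeq$ is an equivalence relation.

\begin{lemma}[One Shear]\label{lem:one}
Let $u:B\to\R^w$ and $\varphi:B\to\R$ be continuous, and let $a\ne0$. If $\varphi(x)=\varphi(x')$ whenever $\pi_au(x)=\pi_au(x')$, then $u\simeq u+\varphi a$.
\end{lemma}
\begin{proof}
We have $\varphi=\psi\circ\pi_a\circ u$ for a function $\psi$ on the compact set $\pi_au(B)$. It is continuous, because $\psi^{-1}(E)=\pi_au(\varphi^{-1}(E))$ is compact for every closed $E\subset\R$. A Tietze extension of $\psi$ to $a^\perp$ defines the required shear.
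\end{proof}

The next lemma is the core of the proof. It chooses the direction $a$ separately near each point.

\begin{lemma}[Small Deformations]\label{lem:local}
Let $w\ge m+2$ and let $g:\R^m\to\R^w$ be regular. There is $\delta>0$ such that $g\simeq g+h$ for every $h:B\to\R^w$ with $\|h\|<\delta$.
\end{lemma}
\begin{proof}
Fix $x_0\in B$ and let $C=\{D_g(x_0,r,v): r\in\R,\ v\in\R^m\}$. Since $m+1<w$, the complement of $C$ is dense and therefore contains a basis of $\R^w$. Let $a$ belong to this basis. By \eqref{eq:hom}, $C$ is closed under scalar multiplication, so it meets the line $\R a$ only at $0$. As $g$ is regular, $\pi_aD_g(x_0,r,v)\ne0$ for $v\ne0$. By compactness, there are $c>0$ and an open ball $U$ around $x_0$ such that $|\pi_aD_g(x,r,v)|\ge c$ for $x\in U$, $0\le r\le\operatorname{diam}B$, $|v|=1$ and every $a$ in the basis. With $x'=x+rv$, this gives
\begin{equation}\label{eq:visible}
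|\pi_ag(x')-\pi_ag(x)|\ge c\,|x'-x|\qquad(x\in U\cap B,\ x'\in B).
\end{equation}

Cover $B$ by finitely many such balls $U$, and let $c$ be the least of their constants. Dividing the functions $\operatorname{dist}(\cdot,\R^m\setminus U)$ by their sum gives a Lipschitz partition of unity $\{\chi_U\}$ on $B$. Expand each $\chi_Uh$ in the basis attached to $U$. This writes
\[
h=\sum_{j=1}^N\varphi_ja_j,\qquad\text{with}\quad\sum_{j=1}^N\Lip(\varphi_ja_j)\le M\|h\|.
\]
Here $\varphi_j$ vanishes outside a ball $U_j$ of the cover, \eqref{eq:visible} holds for the pair $(U_j,a_j)$, and $M>0$ depends only on the partition of unity and the bases. Let $\delta=c/M$ and $\|h\|<\delta$.

We add the terms one at a time. Put $u_j=g+\sum_{i\le j}\varphi_ia_i$, and suppose that two distinct points of $B$ have the same image under $\pi_{a_j}\circ u_{j-1}$. Since $\Lip(u_{j-1}-g)<c$, inequality \eqref{eq:visible} shows that neither point lies in $U_j$. So $\varphi_j$ vanishes at both, and Lemma~\ref{lem:one} gives $u_{j-1}\simeq u_j$. Hence $g=u_0\simeq u_N=g+h$.
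\end{proof}

\begin{theorem}[Factorization into Shears]\label{thm:factor}
Let $w\ge m+2$ and let $g:\R^m\to\R^w$ be regular. On $B$, the map $g$ equals an affine map followed by finitely many shears.
\end{theorem}
\begin{proof}
For $0\le t\le1$, let $g_t(x)=g(0)+D_g(0,t,x)$. Then $g_1=g$ and $g_0$ is affine. Each $g_t$ is regular, because $D_{g_t}(x,r,v)=D_g(tx,tr,v)$. Since $g_t(x)$ is a polynomial in $(t,x)$, we have $\|g_s-g_t\|\to0$ as $s\to t$. By Lemma~\ref{lem:local}, the classes of the equivalence relation $g_s\simeq g_t$ are open in $[0,1]$. The interval is connected, so $g_0\simeq g_1$.
\end{proof}

\subsection{Minimum Width of Networks with Variants of ReLU}\label{sec:upper}
It remains to approximate shears. Fix one activation function $\sigma$ and a width $w\ge2$. The set $\G=\overline N^\sigma_{w,w,w}$ is closed under limits and composition.

Call $\tau:\R\to\R$ a \emph{neuron limit} if it is a limit of functions $s\mapsto a\sigma(bs+c)+d$ with real $a,b,c,d$. The identity is a neuron limit: if $\sigma'(\alpha)\ne0$, then
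\begin{equation}\label{eq:zoom}
\tau_\delta(s):=\frac{\sigma(\alpha+\delta s)-\sigma(\alpha)}{\delta\,\sigma'(\alpha)}\to s\qquad(\delta\to0).
\end{equation}
Using one hidden layer, we conclude that $\G$ contains all affine maps and, for each neuron limit $\tau$, the map $R_\tau$ that applies $\tau$ to the first coordinate and keeps the others.

Write points of $\R^w$ as $(y,z)\in\R^{w-1}\times\R$, and let
\[
S_\psi(y,z)=(y,z+\psi(y)),\qquad\V=\{\psi\in C(\R^{w-1},\R): S_\psi\in\G\}.
\]

\begin{lemma}[Approximation of Shears]\label{lem:shear}
\leavevmode
\begin{enumerate}
\item[(a)] $\V$ is a closed linear space. It contains the affine functions, and $\psi\circ T\in\V$ for every $\psi\in\V$ and every affine $T:\R^{w-1}\to\R^{w-1}$.
\item[(b)] If $\exp(y_1)\in\V$, then $\G$ contains every shear.
\item[(c)] If $\sigma$ is $\LR_\beta$, $\ELU_\beta$ or $\SELU_{(\lambda,\beta)}$ with $\beta\ne1$, then $\G$ contains every shear.
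\end{enumerate}
\end{lemma}
\begin{proof}
(a) Because $\G$ is closed and contains the affine maps, $\V$ is closed and contains the affine functions. Also $S_\psi\circ S_{\psi'}=S_{\psi+\psi'}$. For $c\ne0$ and invertible $T$, the affine map $A(y,z)=(Ty,z/c)$ satisfies $A^{-1}\circ S_\psi\circ A=S_{c\,\psi\circ T}$. A singular $T$ is a limit of invertible ones.

(b) By (a), $\V$ contains the closed span of the functions $\exp(b\cdot y)$, which is all of $C(\R^{w-1},\R)$. Every shear is conjugate to some $S_\psi$ by a linear change of coordinates.

(c) Let $\ell=\LR_\beta$. It is a neuron limit in all three cases, because $\ELU_\beta(\delta s)/\delta\to\ell(s)$ as $\delta\to0^+$ and $\SELU_{(\lambda,\beta)}=\lambda\,\ELU_\beta$. So is its inverse $\ell^{-1}(s)=-\ell(-s)/\beta$. Therefore
\[
S_{\ell(y_1)}=R_{\ell^{-1}}\circ S_{y_1}\circ R_\ell\in\G,
\]
and $\V$ contains $(y_1)_+=(\ell(y_1)-\beta y_1)/(1-\beta)$. By (a), it contains every continuous piecewise linear function of $y_1$, and hence $\exp(y_1)$. Now apply (b).
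\end{proof}

\begin{theorem}[Upper Width Bound]\label{thm:upper}
Let $\sigma$ be $\LR_\beta$ with $\beta\in(0,1)\cup(1,\infty)$, or one of the families LeakyReLU, ELU, SELU. Then $w_{min}(m,n,\sigma)\le\max(2m+1,n)$ for all $m,n\ge1$.
\end{theorem}
\begin{proof}
Let $w=\max(2m+1,n)$, so that also $w\ge m+2$. Take $f\in C(\R^m,\R^n)$, $\varepsilon>0$ and a compact set, which we enlarge to a ball $B$ centered at $0$. By the Stone--Weierstrass theorem and Lemma~\ref{lem:generic}, some regular $g:\R^m\to\R^w$ is within $\varepsilon$ of $(f,0)$ on $B$. By Theorem~\ref{thm:factor} and Lemma~\ref{lem:shear}(c), $g$ agrees on $B$ with an element of $\overline N^\sigma_{m,w,w}$. So some network of width at most $w$ is within $2\varepsilon$ of $(f,0)$ on $B$. Keep its first $n$ outputs.
\end{proof}

\begin{theorem}[Attainment of the Upper Bound]\label{thm:equal}
For $\sigma$ as in Theorem~\ref{thm:upper}, $w_{min}(m,2m,\sigma)=2m+1$.
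\end{theorem}
\begin{proof}
These activation functions are increasing, so Theorems~\ref{thm:lower} and~\ref{thm:upper} both apply with $n=2m$.
\end{proof}
This completes the proof of \eqref{eq:main}.

\subsection{Further Width Bounds}\label{sec:more}
The activation function entered Theorem~\ref{thm:upper} only through Lemma~\ref{lem:shear}(c), which uses a corner in its graph. Curvature serves equally well.

\begin{theorem}[Upper Width Bounds for Curved Activation Functions]\label{thm:smooth}
Let $\sigma:\R\to\R$ be continuous, and suppose that on some open interval it is $C^2$ and not affine. Then $\G$ contains every shear when $w\ge3$. Consequently $w_{min}(m,n,\sigma)\le\max(2m+1,n)$, and $w_{min}(m,n,\sigma)\le m+n$ if $m+n\ge3$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

\begin{theorem}[Two-Sided Bounds for Variants of ReLU]\label{thm:sum}
For the families LeakyReLU, ELU, SELU, CELU and Softplus, $m+1\le w_{min}(m,n,\sigma)\le m+n$.
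\end{theorem}
\begin{proof}
See Appendix~\ref{app:sum}.
\end{proof}

\section{Discussion}
The proof shows where each hypothesis is used. The number $2m+1$ is needed only to make the target an embedding, since the factorization works in codimension two. The activation function needs only a corner like that of LeakyReLU, or a curved piece. By Theorems~\ref{thm:lower} and~\ref{thm:smooth}, $w_{min}=\max(2m+1,n)$ for all $n\ge2m$ also for $\ELU_1$, CELU, Softplus, the sigmoid and $\tanh$.

The argument has two limitations. It gives no estimate of the depth, because the number of shears comes from compactness. It also does not give the bound $\max(2m+1,n)$ for ReLU itself, whose corner cannot be inverted.

\appendix
\section{Supplements}
\subsection{Activation Function Formulae}\label{app:formulae}
Let $\beta,\lambda>0$. For $s\ge0$, the functions $\LR_\beta$, $\ELU_\beta$ and $\mathrm{CELU}_\beta$ equal $s$. For $s<0$,
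\[
\LR_\beta(s)=\beta s,\qquad\ELU_\beta(s)=\beta(e^s-1),\qquad\mathrm{CELU}_\beta(s)=\beta(e^{s/\beta}-1).
\]
Further, $\SELU_{(\lambda,\beta)}=\lambda\,\ELU_\beta$ and $\mathrm{Softplus}_\beta(s)=\beta^{-1}\ln(1+e^{\beta s})$. A name without a subscript denotes the family over all parameters.

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
On some interval $\sigma''$ does not vanish, so $\sigma'$ is strictly monotone there. Choose $\alpha$ in it with $\sigma'(\alpha)\ne0$, and put $\kappa=\sigma''(\alpha)/(2\sigma'(\alpha))\ne0$. The function in \eqref{eq:zoom} satisfies $\tau_\delta(s)=s+\kappa\delta s^2+o(\delta)$, uniformly on compact sets. With $c=1/(\kappa\delta)$, the map $S_{cy_1}\circ R_{\tau_\delta}\circ S_{-cy_1}\in\G$ is
\[
(y,z)\mapsto\bigl(\tau_\delta(y_1),\,y_2,\dots,y_{w-1},\ z+c\,(\tau_\delta(y_1)-y_1)\bigr).
\]
As $\delta\to0$, it tends to $S_{y_1^2}$. Thus $y_1^2\in\V$. Since $w\ge3$, there is a coordinate $y_2$, and $y_2^2\in\V$ by Lemma~\ref{lem:shear}(a).

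Suppose that $\rho(y_1)\in\V$. Let $P_\pm$ add $\pm\rho(y_1)$ to the coordinate $y_2$. These maps are conjugate to $S_{\pm\rho(y_1)}$ by the exchange of $y_2$ and $z$, so they lie in $\G$. Hence
\[
S_{(y_2+\rho(y_1))^2}=P_-\circ S_{y_2^2}\circ P_+\in\G .
\]
The affine substitution $y_2\mapsto0$ gives $\rho(y_1)^2\in\V$. By repeated squaring, $(1+2^{-k}y_1)^{2^k}\in\V$ for every $k$, and so $\exp(y_1)\in\V$. By Lemma~\ref{lem:shear}(b), $\G$ contains every shear.

As $\max(2m+1,n)\ge3$, the proof of Theorem~\ref{thm:upper} now gives the first bound. For the second, write $f\in C(\R^m,\R^n)$ as
\begin{equation}\label{eq:graph}
x\mapsto(x,0)\mapsto(x,f(x))\mapsto f(x).
\end{equation}
The outer maps are affine, and the middle step is performed by $n$ shears of $\R^{m+n}$.\qed

\subsection{Proof of Theorem~\ref{thm:sum}}\label{app:sum}
The lower bound is part of Theorem~\ref{thm:lower}. For LeakyReLU, ELU and SELU, the upper bound follows from \eqref{eq:graph} and Lemma~\ref{lem:shear}(c). For CELU and Softplus, it follows from Theorem~\ref{thm:smooth} unless $m=n=1$.

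In that case take $w=2$ and any member $\sigma$ of the family. Since $\sigma(Ns)/N\to s_+$ as $N\to\infty$, the map $(y,z)\mapsto(y_+,z)$ lies in $\G$. On a compact interval with left endpoint $t_0$, it suffices to approximate the piecewise linear functions $c_0+\sum_{k=1}^Kc_k(x-t_k)_+$ with $t_0\le t_1\le\cdots\le t_K$. Start from $(y,z)=(x-t_0,c_0)$. At step $k$, replace $y$ by $(y-t_k+t_{k-1})_+$, which equals $(x-t_k)_+$, and then add $c_ky$ to $z$. Each step lies in $\G$, and the final value of $z$ is the given function.\qed

\end{document}
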